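# Critical Dataset Size for Learning Group Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on part of the multiplication table of a finite group memorize when data are scarce and recover the whole table when data are plentiful. A common explanation is that training favors parameters of small norm, but the location of the transition has not been determined, even for modular addition. We locate it for minimum-norm two-layer bilinear networks. Consider a group of order $n$ whose irreducible representations have dimensions $d_\rho$. With complex weights and the cubic neuron norm, exact recovery requires $n(\sum_\rho d_\rho^3)^{1/2}+n\max_\rho d_\rho^2$ random examples, up to a factor $O(\log^3 n)$, and this many suffice. For both real and complex weights, the threshold is $\widetilde\Theta(n^{3/2})$ for abelian groups, $\widetilde\Theta(n^{5/3})$ for $SL_2(\mathbb F_q)$, and $n^2e^{-\Theta(\sqrt k)}$ for the symmetric group $S_k$. For abelian groups and complex weights, a $2/3$-Schatten norm argument gives the threshold $\widetilde\Theta(n^{3/2})$ under ordinary weight decay as well. The proofs treat each neuron as a three-layer linear group-convolutional network and verify optimality in Fourier space.

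## 1 Introduction

An overparameterized network can fit its training data in many ways, and the training procedure decides among them. In a number of settings this choice is described by a norm minimization problem (Gunasekar et al., 2018; Lyu and Li, 2020). For linear group-convolutional networks (G-CNNs) with $L$ layers, Lawrence et al. (2022) showed that the problem becomes transparent after a non-commutative Fourier transform. The Euclidean norm of the filters turns into the $2/L$-Schatten norm of the Fourier matrix coefficients, and the optimality conditions can be checked on those coefficients.

Groups also appear in learning as targets rather than as symmetries. In the experiments of Power et al. (2022), a network sees a random part of a multiplication table and must predict the rest. It generalizes, or "groks", only above a critical dataset size. Varma et al. (2023) proposed that this is the size at which memorizing becomes more expensive, in parameter norm, than computing the product. That comparison involves just two candidate networks. To determine the critical size, one has to rule out every other network that fits the data.

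**Our Contributions:** We determine the critical dataset size for exact recovery by minimum-norm bilinear networks, up to logarithmic factors. With complex weights the result covers every finite group. The threshold has two terms. One is a refined form of the comparison with memorization. The other comes from the largest irreducible representation and is negligible for abelian groups. For symmetric groups it dominates, and exact recovery needs polynomially more data than the comparison with memorization predicts.

**New Technical Ingredients:** The correlation of a neuron $(u,v,w)$ with the table is $(u*v*w)(1)$, a value of the end-to-end filter of a three-layer linear G-CNN. This lets us carry the Fourier-space analysis of Lawrence et al. over to a network that has no built-in symmetry and sees only a sample. The table has full multilinear rank, so low-rank completion theorems do not apply. In place of low rank, we use the fact that the table is block diagonal in Fourier space. We construct a dual certificate whose error involves only triples of *distinct* irreducible representations.

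**Theorem 1** (main result; informal). *Let $G$ be a group of order $n$. Fit a complex bilinear network of minimum cubic neuron norm to $m$ random entries of its multiplication table. The network begins to compute the entire table exactly when $m$ reaches*
$$n\Big(\sum_{\rho\in\widehat G}d_\rho^3\Big)^{1/2}+n\max_{\rho\in\widehat G}d_\rho^2,$$
*up to a factor $O(\log^3n)$.*

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 states the results, first for abelian groups and then in general. Section 6 evaluates them on standard families, and Section 7 lists what remains open. All proofs are in the appendices.

## 2 Related Work

Gromov (2023) constructed Fourier solutions to modular addition. Morwani et al. (2024) proved that Fourier features maximize the margin under the cubic neuron norm, for cyclic groups and certain non-abelian groups. He et al. (2026) and Marchetti et al. (2026) studied how irreducible representations emerge during training. These theorems concern the complete table or the population loss.

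The closest work on sample size is that of Mohamadi et al. (2024) for addition modulo $n$. They showed that permutation-equivariant kernel methods need $\Omega(n^2)$ pairs, while quadratic networks of near-maximal $\ell_\infty$ margin generalize from $\widetilde O(n^{5/3})$ pairs. Our objective differs from theirs. For it we obtain the smaller exponent $3/2$, exact recovery, a matching lower bound, and an extension to non-abelian groups. Tian (2025) showed that, for a fixed representation dimension, $O(n\log n)$ samples preserve the relevant local maximizers of a feature energy. Our lower bounds show that the global minimum-norm problem needs many more. Gu et al. (2026) study minimum-norm solutions on Latin squares in a different architecture. We know of no earlier matching upper and lower bounds for minimum-norm networks on these tasks.

Derksen (2016) computed the complex nuclear norm of a complete group table, and Lemma A.1 over $\mathbb C$ is his result. Exact tensor completion from independently sampled entries was studied by Yuan and Zhang (2016) for low multilinear rank, and by Potechin and Steurer (2017) for orthogonally decomposable tensors. Here each example reveals a whole fiber, and a non-abelian table belongs to neither class. We use the golfing scheme of Gross (2011) and Recht (2011). Lemmas A.2 and B.1 adapt ideas of Yuan and Zhang, and Appendix A.3 adapts the random submatrix method of Tropp (2008).

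## 3 Notation

Throughout, $G$ is a group of order $n\ge2$, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The set of complex irreducible representations (irreps) is $\widehat G$. An irrep $\rho$ has character $\chi_\rho$ and dimension $d_\rho$, and $d_{\max}=\max_\rho d_\rho$. The letters $c,C$ denote positive absolute constants.

We write $\|\cdot\|$ for Euclidean and operator norms, $\dagger$ for conjugate transpose, and $\|\cdot\|_q^{(S)}$ for the $q$-Schatten quasi-norm. A tensor is a function $X:G^3\to\mathbb K$, with *fibers* $X_{ab}=X(a,b,\cdot)$. We put $\langle X,Y\rangle=\sum X\overline Y$ and $\|X\|_F^2=\langle X,X\rangle$.

An *atom* is a tensor $u\otimes v\otimes w$ with unit vectors $u,v,w\in\mathbb K^G$. The spectral norm $\|X\|_\sigma$ is the maximum of $|\langle X,A\rangle|$ over atoms $A$. Its dual is the nuclear norm $\|X\|_*$, the least $\sum_j\lambda_j$ over decompositions $X=\sum_j\lambda_jA_j$ into atoms with $\lambda_j\ge0$.

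## 4 Background in Group Theory and Bilinear Networks

A bilinear network with neurons $(u_j,v_j,w_j)\in(\mathbb K^G)^3$ maps the pair $(a,b)$ to
$$F_{ab}=\sum_j u_j(a)v_j(b)\,w_j .$$
The label of $(a,b)$ is a one-hot encoding of $ab$. For symmetry we place it in coordinate $(ab)^{-1}$, so that the target tensor is
$$T(a,b,c)=\mathbf 1[abc=1].$$
The training set $\Omega\subseteq G^2$ contains each pair independently with probability $p$, and $m=pn^2$ is its expected size. The projection $R_\Omega$ sets the fibers outside $\Omega$ to zero. A *minimizer* is a network, of any finite width, that solves
$$\min\ \sum_j\big(\|u_j\|^2+\|v_j\|^2+\|w_j\|^2\big)^{\alpha/2}\quad\text{s.t.}\quad R_\Omega F=R_\Omega T .$$
The choice $\alpha=2$ is weight decay, and $\alpha=3$ is the cubic neuron norm of Morwani et al.

Let $\lambda_j=\|u_j\|\|v_j\|\|w_j\|$. After rescaling each neuron to balance its three factors, the objective is a constant multiple of $\sum_j\lambda_j^{\alpha/3}$, which we call the *cost*. For $\alpha=3$, the least cost of computing $F$ is $\|F\|_*$.

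Minimizers exist. The cost is concave in the $\lambda_j$, so a real linear dependence among the neurons' tensors lets one delete a neuron without increasing it. Hence width $2n^3$ suffices, and compactness applies.

**Definition 4.1** (Critical dataset size). A set $\Omega$ is *sufficient* if every minimizer computes $T$. The critical size $m^*_\alpha(G)$ is the infimum of those $m\le n^2$ for which $\Omega$ is sufficient with probability at least $1/2$.

**Definition 4.2** (Fourier blocks). A *block* is a set $\pi=\{\rho\}$ if $\mathbb K=\mathbb C$, or $\pi=\{\rho,\overline\rho\}$ if $\mathbb K=\mathbb R$. Define
$$\Pi_\pi(a,b)=\sum_{\rho\in\pi}\frac{d_\rho}{n}\chi_\rho(ab^{-1}),\qquad T_\pi(a,b,c)=\sum_{\rho\in\pi}\frac{d_\rho}{n}\chi_\rho(abc).$$

The $\Pi_\pi$ are the orthogonal projections onto the isotypic components $V_\pi$ of $\mathbb K^G$. Each has constant diagonal $\mu_\pi=|\pi|d_\rho^2/n$, and $\sum_\pi\mu_\pi=1$. We write $u_\pi=\Pi_\pi u$. Fourier inversion gives $T=\sum_\pi T_\pi$ with $T_\pi\in V_\pi^{\otimes3}$. The fibers of $T_\pi$ are $\Pi_\pi e_{(ab)^{-1}}$, so $\|T_\pi\|_F^2=n^2\mu_\pi$.

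Each block corresponds to one irreducible representation $\varrho_\pi$ over $\mathbb K$, taken orthogonal or unitary. Its dimension $r_\pi$ is $d_\rho$ or $2d_\rho$, and always $d_\rho$ over $\mathbb C$. We put
$$s_\pi=\sqrt{r_\pi/n},\qquad Z=\sum_\pi s_\pi T_\pi .$$

## 5 Main Results

### 5.1 Abelian

We begin with weight decay. Each neuron has three factors, so the relevant Schatten exponent is $2/L=2/3$.

**Theorem 5.1** (Weight decay). *Let $\alpha=2$.*

*(a) Let $G$ be abelian and $\mathbb K=\mathbb C$. If $0<\delta<1$ and $m\ge Cn^{3/2}\log^3n\,\log(2/\delta)$, then $\Omega$ is sufficient with probability at least $1-\delta$.*

*(b) For every $G$ and either field, the probability that some minimizer computes $T$ is at most $2(m/n^{3/2})^{2/3}$.*

In the setting of (a), the Fourier solution costs $n^{4/3}$, while one neuron per example costs about $m$. Comparing these two networks would predict the exponent $4/3$. The true exponent is $3/2$ because a single neuron can memorize many examples at once.

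### 5.2 Non-Abelian

For general groups we use the cubic norm. Define
$$M_1=n\Big(\sum_{\rho\in\widehat G}d_\rho^3\Big)^{1/2},\qquad M_2=n\,d_{\max}^2,\qquad M=M_1+M_2.$$

**Theorem 5.2** (All finite groups). *Let $\alpha=3$.*

*(a) For either field, if $0<\delta<1$ and $m\ge CM\log^3n\,\log(2/\delta)$, then $\Omega$ is sufficient with probability at least $1-\delta$.*

*(b) For either field and any $\Omega$, if some minimizer computes $T$, then $|\Omega|\ge M_1$.*

*(c) For $\mathbb K=\mathbb C$ and any $\Omega$, if some minimizer computes $T$, then every row of the table contains at least $d_{\max}^2$ observed entries.*

*Consequently, $M/4\le m_3^*(G)\le CM\log^3n$ over $\mathbb C$, and $M_1/2\le m_3^*(G)\le CM\log^3n$ over $\mathbb R$.*

The proof has three steps.

1. We show that $Z$ certifies the optimality of the Fourier solution on the full table. It still does so after adding any tensor of small spectral norm that is supported on triples of distinct blocks.
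2. We choose this perturbation so that the certificate vanishes outside $\Omega$. Removing the components with a repeated block takes about $M_2$ samples. Keeping the spectral norm small takes about $M_1$.
3. For (b), we exhibit a cheaper interpolant. For (c), we show that the KKT conditions express an identity matrix of size $d_\rho^2$ as a sum of rank-one matrices, one for each observed entry of a row.

Over $\mathbb R$, the KKT conditions constrain only symmetric matrices, so the rank argument in step 3 is unavailable. For random samples it can be replaced by an estimate on characters.

**Theorem 5.3** (Real weights). *Let $\alpha=3$ and $\mathbb K=\mathbb R$. Let $\rho\in\widehat G$ be realizable over $\mathbb R$, and put $\kappa=\max_{g\ne1}(|\chi_\rho(g)|+1)/d_\rho$. If*
$$m\le \frac{c\,n^{1-16\kappa}\,d_\rho^2}{\log^2n},$$
*then the probability that some minimizer computes $T$ is at most $2^{-n}$.*

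## 6 Examples

### 6.1 Exact Recovery

**Corollary 6.1.** *For both real and complex weights, the following estimates hold, where $\widetilde\Theta$ hides a factor $O(\log^3n)$.*

| Group of order $n$ | Critical size $m_3^*$ |
|---|---|
| Abelian or dihedral | $\widetilde\Theta(n^{3/2})$ |
| $SL_2(\mathbb F_q)$ | $\widetilde\Theta(n^{5/3})$ |
| $S_k$, as $k\to\infty$ | $n^2e^{-\Theta(\sqrt k)}$ |

The lower bounds in Theorem 5.2 have no hidden constants, so they also apply to small groups. For $S_5$ we have $\sum d_\rho^3=596$ and $d_{\max}=6$. Exact recovery therefore needs more than 20% of the table over either field, and at least 30% over $\mathbb C$. The affine group of $\mathbb F_q$ has order $q(q-1)$ and an irrep of dimension $q-1$. Over $\mathbb C$ it needs a fraction $1-1/q$ of its table.

### 6.2 Below the Threshold

A network can fail to be exact and still learn something. For $1\le D\le d_{\max}$, let $T_{\ge D}$ be the sum of the $T_\pi$ with $d_\rho\ge D$, and let $\nu=\sum_{d_\rho\ge D}d_\rho^2/n$. Define the *alignment*
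$$\mathcal A_D(F)=\frac{\langle F,T_{\ge D}\rangle}{n^2\nu},$$
so that $\mathcal A_D(T)=1$.

**Proposition 6.2.** *For $\alpha=3$ and either field, every minimizer satisfies*
$$|\mathcal A_D(F)|\le\frac{|\Omega|}{\nu n^{3/2}\sqrt D},\qquad \frac{\|F-T\|_F^2}{n^2}\ge\nu-\frac{2|\Omega|}{n^{3/2}\sqrt D}.$$
*Moreover, with the supremum taken over minimizers,*
$$\mathbb E\sup_F|\mathcal A_D(F)-1|\le \frac{Cn^{3/2}\sqrt{d_{\max}}\,\log^2n}{\nu m}.$$

The zero predictor has mean squared error $1$. For the first two rows of the table, the error therefore falls from at least $1-o(1)$ to exactly $0$ within a polylogarithmic window. For $S_k$, take $D=\sqrt n/|\widehat G|$, so that $\nu\to1$. The alignment then rises from $0$ to $1$ at $m=n^{7/4+o(1)}$, well before exact recovery at $m=n^{2-o(1)}$.

## 7 Discussion

We have expressed the amount of data that a minimum-norm network needs to learn a group exactly in terms of the dimensions of the group's irreps. The results have the following limits.

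- **Weight decay:** The lower bound of order $n^{3/2}$ holds for all groups and both fields. The matching upper bound is proved only for abelian groups with complex weights.
- **Real weights:** We do not know whether the term $M_2$ is necessary over $\mathbb R$ for every group. Theorem 5.3 needs small character ratios.
- **Accuracy:** For $S_k$, we do not determine when the largest output becomes the correct one. This may happen well before exact recovery.
- **Training dynamics:** The theorems concern global minimizers of bilinear networks. They do not show that gradient descent finds these minimizers, and they do not cover other activations.

## A Proofs

We use four standard facts.

**(F1) Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$. Then
$$\mathbb E\|S\|\le2\|\mathbb ES\|+L\log N,\qquad \Pr\big[\lambda_{\min}(S)\le\tfrac12\lambda_{\min}(\mathbb ES)\big]\le Ne^{-\lambda_{\min}(\mathbb ES)/(8L)}.$$

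**(F2) Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $S$ be a sum of independent centered $N_1\times N_2$ matrices of norm at most $L$, with $\|\mathbb ESS^\dagger\|,\|\mathbb ES^\dagger S\|\le v$. Then
$$\Pr[\|S\|\ge t]\le(N_1+N_2)\,e^{-t^2/(2v+2Lt/3)}.$$

**(F3) Symmetrization and Gaussian concentration** (Ledoux and Talagrand, 1991). Let $\omega_i$ be Bernoulli($\eta$) and $g_i$ standard Gaussian, all independent. For vectors $x_i$ in a normed space,
$$\mathbb E\Big\|\sum(\omega_i-\eta)x_i\Big\|\le\sqrt{2\pi}\ \mathbb E\Big\|\sum g_i\omega_ix_i\Big\|.$$
An $L$-Lipschitz function of $(g_i)$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

**(F4) Schatten subadditivity** (Rotfel'd, 1967). For $0<q\le1$, the function $A\mapsto(\|A\|_q^{(S)})^q$ is subadditive.

Put $\mu=\max_\pi\mu_\pi$, $s=\max_\pi s_\pi$ and $f=(\sum_\pi\mu_\pi s_\pi^2)^{1/2}$. Every fiber of $Z$ has norm $f$, and
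$$n^{-1/2}\le f\le s\le1,\qquad M_1\le n^2f\le\sqrt2M_1,\qquad M_2\le n^2\mu\le2M_2. \tag{1}$$

**Lemma A.1** (The table in Fourier space). *For all $u,v,w$, and all coefficients $t_\pi\ge0$,*
$$s_\pi|\langle T_\pi,u\otimes v\otimes w\rangle|\le\|u_\pi\|\|v_\pi\|\|w_\pi\|,\qquad \Big\|\sum_\pi t_\pi T_\pi\Big\|_*=n^2\sum_\pi t_\pi\mu_\pi s_\pi .$$
*In particular, $\|Z\|_\sigma\le1$ and $\langle T,Z\rangle=\|T\|_*$.*

*Proof.* For the inequality we may assume $u,v,w\in V_\pi$. Let $L_u$ be the operator $h\mapsto u*h$ on $\mathbb K^G$. It has squared Frobenius norm $n\|u\|^2$, commutes with right translations, and has range in $V_\pi$. Each nonzero singular value therefore has multiplicity at least $r_\pi$, which gives $\|L_u\|\le\|u\|/s_\pi$. Hence
$$|\langle T_\pi,u\otimes v\otimes w\rangle|=\tfrac1n|\operatorname{tr}(L_uL_vL_w)|\le\|u\|\|v\|\|w\|/s_\pi .$$
Summing over blocks gives $\|Z\|_\sigma\le1$. Pairing with $Z$ then gives the lower bound on the nuclear norm.

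For the upper bound, write $\varrho=\varrho_\pi$ and take any three orthonormal bases $(x_i),(y_j),(z_k)$ of $\mathbb K^{r_\pi}$. Then
$$T_\pi(a,b,c)=\frac{\mu_\pi}{r_\pi}\operatorname{tr}\varrho(abc)=\frac{\mu_\pi}{r_\pi}\sum_{i,j,k}\big(x_i^\dagger\varrho(a)y_j\big)\big(y_j^\dagger\varrho(b)z_k\big)\big(z_k^\dagger\varrho(c)x_i\big). \tag{2}$$
For a unit vector $y$, the operator $\sum_a\varrho(a)yy^\dagger\varrho(a)^\dagger$ is a self-adjoint intertwiner of trace $n$, so it equals $(n/r_\pi)I$. Thus each factor in (2) has norm $1/s_\pi$ as a function on $G$. The total cost of (2) is $\mu_\pi r_\pi^2s_\pi^{-3}=n^2\mu_\pi s_\pi$. ∎

Let $P_{12}=\sum_\pi\Pi_\pi\otimes\Pi_\pi\otimes I$, define $P_{13}$ and $P_{23}$ in the same way, and let $P_{123}=P_{23}P_{12}$. Then
$$P=P_{12}+P_{13}+P_{23}-2P_{123}$$
is the orthogonal projection onto the triples of blocks in which at least two blocks coincide. A *certificate* is a tensor $Y$ with
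$$R_\Omega Y=Y,\qquad PY=Z,\qquad \|Y-Z\|_\sigma<1/6 .$$

**Lemma A.2.** *If $Y$ is a certificate and $u\otimes v\otimes w$ is an atom, then $|\langle Y,u\otimes v\otimes w\rangle|\le1$. Equality forces $u,v,w$ to lie in one common $V_\pi$.*

*Proof.* Let $t_\pi=(\|u_\pi\|\|v_\pi\|\|w_\pi\|)^{1/3}$. By the AM–GM inequality,
$$t_\pi^2\le\tfrac13\big(\|u_\pi\|^2+\|v_\pi\|^2+\|w_\pi\|^2\big),$$
so $\sum_\pi t_\pi^2\le1$. Fix a block $\pi$ that maximizes $t_\pi$. Put $u'=u-u_\pi$, define $v'$ and $w'$ likewise, and let $\beta=\|u'\|^2+\|v'\|^2+\|w'\|^2$. Lemma A.1 gives
$$|\langle Z,u\otimes v\otimes w\rangle|\le\sum_{\pi'}t_{\pi'}^3\le t_\pi\le\sqrt{1-\beta/3}\le1-\beta/6 .$$

The tensor $W=Y-Z$ satisfies $PW=0$, so it is orthogonal to every product with two factors in $V_\pi$. Therefore
$$|\langle W,u\otimes v\otimes w\rangle|=|\langle W,\ u'\otimes v'\otimes w+u_\pi\otimes v'\otimes w'+u'\otimes v_\pi\otimes w'\rangle|\le\beta\|W\|_\sigma .$$
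The sum of the two bounds is at most $1$, and is less than $1$ unless $\beta=0$. ∎

Call $\Omega$ *good* if it admits a certificate and $R_\Omega$ is injective on the range of $P$. The next statement is proved in Appendix B.

**Proposition A.3.** *If $m\ge CM\log^3n\,\log(2/\delta)$, then $\Omega$ is good with probability at least $1-\delta$.*

### A.1 Abelian

For a tensor $Y$ with $\|Y\|_\sigma\le1$, define the $n\times n$ matrix
$$\Lambda_Y(F)=\sum_{a,b}F_{ab}Y_{ab}^\dagger .$$
This linear map sends an atom $u\otimes v\otimes w$ to a matrix of rank at most one and of norm
$$\gamma(u,v)=\max_{\|w'\|=1}|\langle Y,u\otimes v\otimes w'\rangle|\le1.$$
If $F=\sum_j\lambda_j\,u_j\otimes v_j\otimes w_j$ is a decomposition into atoms with $\lambda_j>0$, then (F4) gives
$$\big(\|\Lambda_Y(F)\|^{(S)}_{2/3}\big)^{2/3}\le\sum_j\lambda_j^{2/3}\gamma(u_j,v_j)^{2/3}\le\sum_j\lambda_j^{2/3}. \tag{3}$$
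The formula for the fibers of $T_\pi$ shows that
$$\Lambda_Z(T)=n\sum_\pi s_\pi\Pi_\pi\succeq\sqrt n\,I, \tag{4}$$
with equality for abelian groups over $\mathbb C$.

*Proof of Theorem 5.1(a).* Here $M\le2n^{3/2}$, so by Proposition A.3 we may assume that $\Omega$ is good. Let $Y$ be a certificate and $F$ a minimizer.

Since $Y$ is supported on $\Omega$, we have $\Lambda_Y(F)=\Lambda_Y(T)$. Since $P_{12}T=T$ and $P_{12}(Y-Z)=0$, we also have $\Lambda_Y(T)=\Lambda_Z(T)=\sqrt n\,I$. The left side of (3) is thus $n^{4/3}$.

The decomposition (2) uses $n$ neurons, each with $\lambda_j=\sqrt n$, and so has cost exactly $n^{4/3}$. Hence (3) is an equality for $F$, and every $\gamma(u_j,v_j)$ equals $1$. By Lemma A.2, $u_j$ and $v_j$ lie in a common block. Thus $F-T$ lies in the range of $P$. It vanishes on $\Omega$, so it is zero. ∎

*Proof of Theorem 5.1(b).* By (3) and (4) with $Y=Z$, every network computing $T$ has cost at least $n^{4/3}$. We construct a competitor. Put $x=p^2n=m^2/n^3$. We may assume $x\le1/4$, since otherwise the claimed bound exceeds $1$.

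Fix $g\in G$. Form a graph whose vertices are the observed pairs $(a,b)$ with $ab=g$. Join two vertices $(a,b)$ and $(a',b')$ if $(a,b')$ or $(a',b)$ is observed. Different vertices and edges depend on different cells of the table. The expected number of vertices that lie on cycles is therefore at most
$$\sum_{j\ge3}(np)^j(2p)^j\le16x^3\le x.$$

Let $S$ be an independent set of this graph. Take $u$ and $v$ to be the indicators of its first and second coordinates, and $w=e_{g^{-1}}$. This neuron fits the pairs in $S$, vanishes on all other observed pairs, and costs $|S|^{2/3}$.

Use one neuron for each vertex on a cycle. The remaining vertices induce a forest, which splits into two independent sets. By concavity, the expected cost for this $g$ is at most $2^{1/3}(pn)^{2/3}+x$. Summing over $g$ gives an interpolant of expected cost at most $2x^{1/3}n^{4/3}$. If some minimizer computes $T$, this interpolant must cost at least $n^{4/3}$. Markov's inequality finishes the proof. ∎

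### A.2 Non-Abelian

*Proof of Theorem 5.2(a).* Let $\Omega$ be good, with certificate $Y$. If $F=\sum_j\lambda_jA_j$ interpolates, where the $A_j$ are atoms and $\lambda_j>0$, then
$$\|T\|_*=\langle T,Z\rangle=\langle T,Y\rangle=\langle F,Y\rangle\le\sum_j\lambda_j|\langle A_j,Y\rangle|\le\sum_j\lambda_j .$$
For a minimizer, equality holds throughout. By Lemma A.2, each $A_j$ lies in some $V_\pi^{\otimes3}$. So $F-T$ lies in the range of $P$, and injectivity gives $F=T$. ∎

*Proof of Theorem 5.2(b).* The tensor $F=T-Z+R_\Omega Z$ interpolates. Since $s_\pi\le1$, Lemma A.1 gives $\|T-Z\|_*=\|T\|_*-n^2f^2$. Using one neuron per observed fiber gives $\|R_\Omega Z\|_*\le|\Omega|f$. Hence $\|F\|_*<\|T\|_*$ unless $|\Omega|\ge n^2f\ge M_1$. ∎

**Lemma A.4** (KKT conditions in one row). *Let $\alpha=3$, and suppose that some minimizer computes $T$. Fix $a\in G$ and a block $\pi$, and let $B=\{b:(a,b)\in\Omega\}$. Then there are matrices $H_b$ over $\mathbb K$ such that*
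$$\sum_{b\in B}\varrho_\pi(b)\,zz^\dagger H_b=\|z\|^2I\qquad\text{for all }z\in\mathbb K^{r_\pi}. \tag{5}$$

*Proof.* The tensor $T$ has least nuclear norm in $T+\ker R_\Omega$. By the Hahn–Banach theorem, there is a tensor $Y=R_\Omega Y$ with $\|Y\|_\sigma\le1$ and $\langle T,Y\rangle=\|T\|_*$. Every atom $u\otimes v\otimes w$ in an optimal decomposition of $T$ then has inner product $1$ with $Y$. The equality case of Cauchy–Schwarz in the first factor gives
$$\sum_{b,c}\overline{Y(a,b,c)}\,v(b)w(c)=\overline{u(a)} .$$

Write $\varrho=\varrho_\pi$. The bases in (2) were arbitrary. So for any unit vectors $x,y,z$, this identity applies to
$$u=s_\pi\, x^\dagger\varrho(\cdot)y,\qquad v=s_\pi\, y^\dagger\varrho(\cdot)z,\qquad w=s_\pi\, z^\dagger\varrho(\cdot)x .$$
Letting $x$ and $y$ vary, we obtain (5) with $H_b=s_\pi\sum_c\overline{Y(a,b,c)}\,\varrho(c)\varrho(a)$. ∎

*Proof of Theorem 5.2(c).* Over $\mathbb C$, the matrices $zz^\dagger$ span all matrices. So (5) gives $\sum_{b\in B}\rho(b)AH_b=\operatorname{tr}(A)I$ for every $A$. Taking $A=e_je_k^\dagger$ yields
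$$\sum_{b\in B}\rho(b)_{ij}(H_b)_{kl}=\mathbf 1[(i,j)=(l,k)].$$
This writes the identity matrix of size $d_\rho^2$ as a sum of $|B|$ matrices of rank at most one. Hence $|B|\ge d_\rho^2$.

The bounds on $m_3^*$ follow from (a), (b), (c) and Markov's inequality for $|\Omega|$. ∎

### A.3 Real Weights

*Proof of Theorem 5.3.* Take $\rho$ orthogonal, and write $d=d_\rho$ and $\theta=d^2/n$. The $n$ rows of $\Omega$ are independent. It therefore suffices to show that (5) is solvable with probability at most $1/2$ when $B$ contains each element of $G$ independently with probability $p$.

*Step 1: reduction to a Gram matrix.* For $h=(h_b)_{b\in G}$ with $h_b\in\mathbb R^d$, put $\Phi_{ijk}=\sum_b\rho(b)_{ij}(h_b)_k$. Let $\Phi^{\rm sym}$ be its symmetrization in $j$ and $k$. Expanding the square gives
$$\|\Phi^{\rm sym}\|_F^2=\frac d2\,h^\top\Gamma h,\qquad \Gamma_{bb'}=\frac1d\big(\chi_\rho(b^{-1}b')I+\rho(b')^\top\rho(b)\big).$$
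The matrix $\frac dn\chi_\rho(b^{-1}b')$ is a projection, so $\|\Phi\|_F^2\le\frac nd\|h\|^2$ and $0\preceq\Gamma\preceq\frac2\theta I$. Also,
$$\Gamma_{bb}=(1+1/d)I,\qquad \|\Gamma_{bb'}\|\le\kappa\ \ (b\ne b'),\qquad \sum_{b'}\|\Gamma_{bb'}\|^2\le4/\theta .$$

Suppose that (5) holds. Fix a unit vector $x$, and take $h_b=H_bx$ on $B$ and $h_b=0$ elsewhere. Then $\sum_b\rho(b)Ah_b=\operatorname{tr}(A)x$ for every symmetric $A$. Thus $\Phi^{\rm sym}=x\otimes I$, and so $h^\top\Gamma h=2$. Taking $A=I$ gives $d\le\sqrt{|B|}\,\|h\|$.

It follows that (5) is impossible if $|B|<d^2/4$ and the principal submatrix $\Gamma_B$ satisfies $\Gamma_B\succeq\frac12I$.

*Step 2: large off-diagonal blocks.* Put $\ell=2\log n$ and $\tau=1/(200\ell)$. For small enough $c$, the hypothesis implies
$$p\le\theta\tau^2n^{-16\kappa}/16 .$$
Split the off-diagonal part of $\Gamma$ as $E+\Delta$, where $E$ consists of the blocks of norm greater than $\tau$. Each row of $E$ has at most $4/(\theta\tau^2)$ nonzero blocks, and their norms sum to at most $4/(\theta\tau)$. Hence $\|\Delta\|\le8/(\theta\tau)$.

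Let $J=\lceil1/(4\kappa)\rceil$. The probability that some row of $E$ has at least $J$ nonzero blocks in columns from $B$ is at most
$$n\Big(\frac{4p}{\theta\tau^2}\Big)^J\le n^{-3}\le\frac18 .$$
Outside this event, $\|E_B\|\le(J-1)\kappa\le1/4$.

*Step 3: small off-diagonal blocks.* Let $R$ be the projection onto the block coordinates in $B$, and let $R'$ be an independent copy. Since $\Delta$ has zero diagonal blocks, averaging over random bipartitions of $G$ gives $\mathbb E\|R\Delta R\|\le4\,\mathbb E\|R\Delta R'\|$. Three applications of (F1) give
$$\mathbb E\|R\Delta R'\|^2\le2p\,\mathbb E\|R\Delta\|^2+\ell\,\mathbb E\max_{b'}\sum_{b\in B}\|\Delta_{bb'}\|^2,$$
$$\mathbb E\|R\Delta\|^2\le2p\|\Delta\|^2+\frac{4\ell}\theta,\qquad \mathbb E\max_{b'}\sum_{b\in B}\|\Delta_{bb'}\|^2\le\frac{8p}\theta+\ell\tau^2 .$$
The last of these applies (F1) to diagonal matrices. Combining them,
$$\mathbb E\|R\Delta R'\|^2\le\frac{256p^2}{\theta^2\tau^2}+\frac{16p\ell}{\theta}+\ell^2\tau^2\le3\ell^2\tau^2<10^{-4}.$$
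Hence $\|\Delta_B\|>1/4$ with probability at most $0.16$.

Finally, $\Pr[|B|\ge d^2/4]\le4p/\theta<0.01$. With probability greater than $1/2$, none of these three events occurs, and Step 1 shows that (5) has no solution. ∎

### A.4 Examples

*Proof of Corollary 6.1.* Abelian and dihedral groups have $d_{\max}\le2$, so $M\asymp M_1\asymp n^{3/2}$. The group $SL_2(\mathbb F_q)$ has order $n\asymp q^3$ and at most $q+4$ irreps, each of dimension at most $q+1$. Since $\sum d_\rho^2=n$, we get $\sum d_\rho^3\asymp q^4$ and $M\asymp M_1\asymp n^{5/3}$. Theorem 5.2 settles both cases.

For $S_k$, Vershik and Kerov (1985) proved that $d_{\max}^2\le ne^{-c\sqrt k}$ for large $k$. As $M_1\le n^{7/4}$, this gives the upper bound. The number of irreps is the number of partitions of $k$, which is at most $e^{C\sqrt k}$. So $d_{\max}^2\ge ne^{-C\sqrt k}$, which gives the lower bound over $\mathbb C$.

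Over $\mathbb R$, we use the fact that every irrep of $S_k$ is realizable over $\mathbb R$. Choose $\rho$ with probability $d_\rho^2/n$. Column orthogonality gives $\mathbb E(\chi_\rho(g)/d_\rho)^2=1/|g^G|$, where $g^G$ is the conjugacy class of $g$.

There are at most $2^j$ classes of permutations that move exactly $j$ points. Such a permutation has at most $j/2$ nontrivial cycles, so its centralizer has order at most $(k-j)!\,j^{j/2}$. Using $k!/(k-j)!\ge(k/e)^j$, we obtain
$$\mathbb E\max_{g\ne1}\Big(\frac{\chi_\rho(g)}{d_\rho}\Big)^2\le\sum_{j=2}^k\Big(\frac{2e\sqrt j}{k}\Big)^j=O(k^{-2}).$$
Also, $d_\rho^2\ge n/(4|\widehat G|)$ with probability at least $3/4$. Some irrep therefore has both $\kappa=O(1/k)$ and $d_\rho^2\ge ne^{-C\sqrt k}$. For this irrep $n^{16\kappa}=k^{O(1)}$, and Theorem 5.3 applies. ∎

*Proof of Proposition 6.2.* Using one neuron per example shows that $\|F\|_*\le|\Omega|$. Lemma A.1 gives $\|T_{\ge D}\|_\sigma\le\sqrt{n/D}$. These two bounds prove the first inequality. Projecting onto the sum of the spaces $V_\pi^{\otimes3}$ with $d_\rho\ge D$ gives $\|F-T\|_F^2\ge n^2\nu-2|\langle F,T_{\ge D}\rangle|$, which proves the second.

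Finally, $R_\Omega(F-T)=0$ and $\|F\|_*\le\|T\|_*$, so
$$|\langle F-T,T_{\ge D}\rangle|\le2\|T\|_*\,\|(I-p^{-1}R_\Omega)T_{\ge D}\|_\sigma .$$
The fibers and slices of $T_{\ge D}$ have norm at most $1$. By Lemma B.1 below, the last factor therefore has expectation at most $Cp^{-1}\log^2n$. Lemma A.1 gives $\|T\|_*\le n^{3/2}\sqrt{2d_{\max}}$. Dividing by $n^2\nu$ proves the third inequality. ∎

## B Constructing the Certificate

The *slices* of a tensor $X$ are the matrices $X(a,\cdot,\cdot)$ and $X(\cdot,b,\cdot)$. Let $\operatorname{sl}(X)$ be their largest operator norm, and let $\operatorname{fib}(X)=\max_{a,b}\|X_{ab}\|$. Note that $\operatorname{fib}(X)\le\operatorname{sl}(X)$.

In the next two lemmas, $R$ keeps each fiber independently with probability $\eta$, and $\omega_{ab}$ is the indicator that fiber $(a,b)$ is kept.

**Lemma B.1** (Sampling error in spectral norm). *For every fixed tensor $X$,*
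$$\mathbb E\|(I-\eta^{-1}R)X\|_\sigma\le C\log^{3/2}n\left(\frac{\operatorname{sl}(X)}{\sqrt\eta}+\frac{\operatorname{fib}(X)\sqrt{\log n}}{\eta}\right).$$

*Proof.* By (F3), the left side is at most $C\eta^{-1}\,\mathbb E\max_{u,v}h_{u,v}$, where
$$h_{u,v}=\Big\|\sum_{a,b}g_{ab}\,\omega_{ab}\,u(a)v(b)X_{ab}\Big\|$$
and $u,v$ range over unit vectors. Restricting to real $u,v$ loses a factor of at most $2$.

Call a vector *flat* if, for some $k$, it equals $\pm k^{-1/2}$ on $k$ coordinates and vanishes elsewhere. Let a real unit vector have absolute coordinates $x_1\ge\dots\ge x_n$, and put $x_{n+1}=0$. It is a nonnegative combination of flat vectors with coefficient sum
$$\sum_k(x_k-x_{k+1})\sqrt k=\sum_kx_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log n}.$$
So restricting further to flat $u,v$ loses a factor of at most $1+\log n$.

Condition on $\omega$, and put $S=\operatorname{sl}(RX)$. Let $u,v$ be flat, and let $k$ be the larger of their support sizes. Then $\mathbb E_gh_{u,v}\le\operatorname{fib}(RX)\le S$. For every unit vector $w$,
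$$\sum_{a,b}\omega_{ab}\,u(a)^2v(b)^2|\langle X_{ab},w\rangle|^2\le S^2/k ,$$
so $h_{u,v}$ is $(S/\sqrt k)$-Lipschitz in $g$. There are at most $(3n)^{2k}$ such pairs $u,v$. By (F3),
$$\Pr_g\Big[\max_{u,v\text{ flat}}h_{u,v}>S(1+t)\Big]\le\sum_{k\ge1}(3n)^{2k}e^{-kt^2/2}.$$
The conditional expectation of this maximum is therefore at most $CS\sqrt{\log n}$.

It remains to bound $S$. Its square is the norm of
$$\sum_{a,b}\omega_{ab}\,(e_ae_a^\dagger\oplus e_be_b^\dagger)\otimes X_{ab}X_{ab}^\dagger .$$
By (F1), $\mathbb ES^2\le2\eta\operatorname{sl}(X)^2+\operatorname{fib}(X)^2\log(2n^2)$. ∎

To apply this lemma repeatedly, we must control both the slices and the fibers of the successive residuals. Let $N(X)$ be the least $t$ such that
$$\operatorname{sl}(X)\le ts\qquad\text{and}\qquad\|\Pi_\pi X_{ab}\|\le t\sqrt{\mu_\pi}\,s_\pi\quad\text{for all }a,b,\pi.$$
Then $\operatorname{fib}(X)\le fN(X)$. Since $Z_{ab}=\sum_\pi s_\pi\Pi_\pi e_{(ab)^{-1}}$, we have $N(Z)=1$.

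**Lemma B.2** (Contraction). *For every fixed tensor $X$, with probability at least $1-6n^4e^{-\eta/(620\mu)}$,*
$$N\big(P(I-\eta^{-1}R)X\big)\le N(X)/2 .$$

*Proof.* Assume $N(X)=1$. Put $\xi_{ab}=1-\omega_{ab}/\eta$ and $U=(I-\eta^{-1}R)X$, so that $U_{ab}=\xi_{ab}X_{ab}$. The $\xi_{ab}$ are independent and centered, and both $|\xi_{ab}|$ and $\mathbb E\xi_{ab}^2$ are at most $1/\eta$.

We use (F2) in the following form. Suppose that fixed vectors $x_i,y_i$, of dimension at most $n$, satisfy
$$\|x_i\|\|y_i\|\le3\mu\beta,\qquad\Big\|\sum_i\|y_i\|^2x_ix_i^\dagger\Big\|\le3\mu\beta^2,\qquad\Big\|\sum_i\|x_i\|^2y_iy_i^\dagger\Big\|\le3\mu\beta^2. \tag{6}$$
Then $\|\sum_i\xi_ix_iy_i^\top\|\le\beta/10$, except with probability $2ne^{-\eta/(620\mu)}$.

*Fibers.* Write $P=\sum_\pi Q_\pi\otimes\Pi_\pi$. Here $Q_\pi$ is the sum of $\Pi_{\pi_1}\otimes\Pi_{\pi_2}$ over the pairs with $\pi_1=\pi_2$, $\pi_1=\pi$ or $\pi_2=\pi$. It is an orthogonal projection on $\mathbb K^{G\times G}$, and its diagonal entries are at most $\sum_{\pi'}\mu_{\pi'}^2+2\mu_\pi\le3\mu$. So its entries have modulus at most $3\mu$, and its rows have squared norm at most $3\mu$. Now
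$$\Pi_\pi(PU)_{ab}=\sum_{a',b'}\xi_{a'b'}\,Q_\pi\big((a,b),(a',b')\big)\,\Pi_\pi X_{a'b'} .$$
This sum satisfies (6) with scalar $y_i$ and $\beta=\sqrt{\mu_\pi}\,s_\pi$.

*Slices.* Fix $a$, and define the normal matrices $D_{a'}=\sum_\pi\Pi_\pi(a,a')\,\Pi_\pi$. They satisfy
$$\|D_{a'}\|\le\mu,\qquad\sum_{a'}D_{a'}D_{a'}^\dagger=\sum_\pi\mu_\pi\Pi_\pi\preceq\mu I .$$
The number $k_{a'}=\|D_{a'}e_b\|^2=\sum_\pi\mu_\pi|\Pi_\pi(a,a')|^2$ does not depend on $b$, and $\sum_{a'}k_{a'}\le\mu$. We also have $\|X_{a'b}\|\le s$ and $\sum_bX_{a'b}X_{a'b}^\dagger\preceq s^2I$. We now check (6), with $\beta=s$, for three sums. In each of them $\|x_i\|\|y_i\|\le\mu s$.

1. The slice of $P_{12}U$ at $a$ is $\sum_{a',b}\xi_{a'b}(D_{a'}e_b)X_{a'b}^\top$. The first matrix in (6) is at most $s^2\sum_{a'}D_{a'}D_{a'}^\dagger\preceq\mu s^2I$. The second is at most $\sum_{a'}k_{a'}s^2I\preceq\mu s^2I$.

2. The slice of $P_{13}U$ at $a$ is $\sum_{a',b}\xi_{a'b}\,e_b(D_{a'}X_{a'b})^\top$. The first matrix is diagonal, with entries
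$$\sum_{a',\pi}|\Pi_\pi(a,a')|^2\|\Pi_\pi X_{a'b}\|^2\le\sum_\pi\mu_\pi^2s_\pi^2\le\mu s^2 .$$
The second is at most $s^2\sum_{a'}D_{a'}D_{a'}^\dagger\preceq\mu s^2I$.

3. The slice of $P_{23}U$ at $a$ is the orthogonal direct sum, over $\pi$, of the matrices $\sum_b\xi_{ab}(\Pi_\pi e_b)(\Pi_\pi X_{ab})^\top$. For each $\pi$, both matrices in (6) are at most $\mu_\pi s^2I$.

Outside the exceptional events, each of these three slices has norm at most $s/10$. The slice of $P_{123}U$ is the block-diagonal part of the slice of $P_{12}U$, so it obeys the same bound. The slice of $PU$ at $a$ therefore has norm at most $s/2$.

Slices with $b$ fixed are treated identically, because $P$ and $N$ are symmetric in the first two coordinates. In total we have used at most $n^3+2n(n+2)\le3n^3$ events. ∎

*Proof of Proposition A.3.* Every superset of a good set is good. It is therefore enough to obtain probability $1/2$ when $p\ge C(f+\mu)\log^3n$. The proposition then follows from (1), by taking a union of $\lceil\log_2(1/\delta)\rceil$ independent samples.

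*Injectivity.* For each $\pi$, apply (F1) on the range of $Q_\pi$ to the sum of $Q_\pi e_{(a,b)}e_{(a,b)}^\dagger Q_\pi$ over $(a,b)\in\Omega$. Each summand has norm at most $3\mu$. Except with probability $n^3e^{-p/(24\mu)}\le1/8$, we obtain
$$PR_\Omega P\succeq\tfrac p2P . \tag{7}$$
In particular, $R_\Omega$ is injective on the range of $P$.

*An approximate certificate.* Let $K=\lceil2\log_2n\rceil+5$. Realize $\Omega$ as a union of $K$ independent samples of rate $\eta\ge p/K$, with projections $R_1,\dots,R_K$. Define
$$X_0=Z,\qquad X_k=P(I-\eta^{-1}R_k)X_{k-1},\qquad Y'=\sum_{k=1}^K\eta^{-1}R_kX_{k-1}.$$
Then $Y'$ is supported on $\Omega$. Since $PX_k=X_k$,
$$PY'=Z-X_K,\qquad (I-P)Y'=-\sum_{k=1}^K(I-P)(I-\eta^{-1}R_k)X_{k-1}.$$
Let $\mathcal E_k$ be the event that $N(X_j)\le2^{-j}$ for all $j\le k$. The projection $R_k$ is independent of $X_0,\dots,X_{k-1}$, so Lemma B.2 gives $\Pr[\mathcal E_K]\ge7/8$ for large enough $C$.

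The map $P_{12}$ is the average of $O\otimes O\otimes I$ over the isometries $O=\sum_\pi\pm\Pi_\pi$. It therefore does not increase the spectral norm, and neither do $P_{13}$, $P_{23}$ and $P_{123}$. Thus $I-P$ increases the spectral norm by a factor of at most $6$. Applying Lemma B.1 to the $k$th term on the event $\mathcal E_{k-1}$ and summing the geometric series, we get
$$\mathbb E\big[\mathbf 1_{\mathcal E_K}\|(I-P)Y'\|_\sigma\big]\le C'\left(\frac{s\log^{3/2}n}{\sqrt\eta}+\frac{f\log^2n}{\eta}\right)$$
for an absolute constant $C'$.

By (1), $\sqrt{\mu f}\ge d_{\max}n^{-3/4}$, and so $s^2\le2d_{\max}/n\le n^{-1/4}(\mu+f)$. Since $\eta\ge C(f+\mu)\log^3n/K$, the right side above is at most $1/100$ for large enough $C$. By Markov's inequality and a union bound, with probability at least $1/2$ we have (7), $\mathcal E_K$ and $\|(I-P)Y'\|_\sigma\le1/12$ together.

*The exact certificate.* On this event, (7) provides a tensor $H$ in the range of $P$ with $PR_\Omega H=X_K$. It satisfies
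$$\|R_\Omega H\|_F^2=\langle X_K,H\rangle\le\frac2p\|X_K\|_F^2 .$$
Since $\|X_K\|_F\le2^{-K}n$ and $p\ge n^{-1/2}$, we get $\|R_\Omega H\|_F<1/12$. The tensor $Y=Y'+R_\Omega H$ is supported on $\Omega$, satisfies $PY=Z$, and has
$$\|Y-Z\|_\sigma\le\|(I-P)Y'\|_\sigma+\|R_\Omega H\|_F<1/6 .$$
Hence $Y$ is a certificate, and $\Omega$ is good. ∎
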